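# One Initialization for All Data Sets: The Width Threshold for Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for gradient descent fix the data first and draw the initial weights afterwards. We ask how wide a depth 2 ReLU network must be when the order is reversed. A single draw then has to serve all separated, well-spread sets of $m$ points in $\mathbb R^n$, including those built by an adversary who knows the weights.

For $n\le m\le n^{O(1)}$, the threshold width is $m$, up to a factor $n^\epsilon$. Above it, the smallest eigenvalue of the neural tangent kernel is large on all these data sets at once, and gradient descent fits all labels in a large ball around the initial output. Below it, an adversary can turn a random initialization into a local minimum with non-zero loss, and every initialization has an almost singular kernel on some data set.

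## 1 Introduction

A randomly initialized network of sufficient width can be trained to zero loss. The usual explanation is that its neural tangent kernel (NTK) starts out non-singular and stays so.

Razborov [Raz22] organizes this argument in two stages. He first lists *quasirandom properties* that hold with high probability, and then derives convergence from them deterministically. As a result, the labels may be chosen by an adversary who sees the initialization. The data points may not. Some of the listed properties concern only the data and some only the weights, but the decisive ones concern the pair, and their proofs use independence.

This paper asks whether the joint properties are needed:

> Is there a property of the initial weights alone that guarantees convergence on every data set that looks random by itself?

The same issue arises whenever the seed is public, or the training set is selected or synthesized with the help of the model. We show that the answer is governed by the ratio between the number of neurons and the number of examples.

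### 1.1 Set-up

We consider ReLU networks with $n$ inputs, $S$ hidden neurons and quadratic loss on $m$ examples, where $m,S\le n^{O(1)}$. Input weights are initially standard Gaussian, and output weights are $\pm1$. We write $f_0$ for the initial output, and $H_0,G_0$ for the contributions of the first and second layers to the initial NTK. The diagonal entries of $H_0$ are at most $S$.

A set of unit vectors is *admissible* if its points are pairwise separated, do not concentrate along any direction, and do not concentrate near any hyperplane. These are relaxed forms of the three data properties in [Raz22]; see Section 2.4.

### 1.2 Previous work

For random data independent of the weights, width about $m/n$ already makes $\lambda_{\min}(H_0)$ large [MZ22, KMM24]. Convergence has required more. For first-layer training with an initial error of the natural size $\sqrt{mS}$, the sufficient width went from $m^6$ [DZPS19] to $m^4/n^3$ [OS20] and then to $m+m^4/n^4$ [Raz22]. (Here $m\ge n$ and logarithms are omitted.) In all these results, the exceptional set of initializations depends on the data.

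The kernel bounds we know that are uniform in the data control one entry at a time; see [YL26, Theorem 4.1] for a recent example. The frequency with which two inputs activate the same neuron is uniformly within $\widetilde O(\sqrt{n/S})$ of its mean. Summing these errors over an admissible set controls $\lambda_{\min}(H_0)$ once $S\gg m(m+n)$.

### 1.3 Our contributions

**Theorem 1 (informal).** *For every fixed $\epsilon>0$, the following hold with high probability over the initialization.*

1. *If $S\ge n^\epsilon(m+n)$, then every admissible set of at most $m$ points has $\lambda_{\min}(H_0)\ge n^{-\epsilon}S$, and gradient descent fits all labels with $\|y-f_0\|_\infty\le1$. If also $S\ge n^\epsilon m^2/n^2$, it fits all labels with $\|y-f_0\|\le\widetilde O(\sqrt{mS})$.*
2. *If $S\le n^{-\epsilon}m$, then some admissible set of at most $m$ points makes $H_0$ singular. On this set there are labels, at any prescribed distance from $f_0$, for which the initialization is a local minimum.*

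Thus letting the data depend on the weights raises the width needed for a non-singular kernel from about $m/n$ to about $m$. A universal initialization needs about $mn$ parameters, one for each entry of the data matrix.

Part 1 also says something about independent data. It extends the range in which nearly linear width suffices from $m\le n^{4/3}$ in [Raz22] to $m\le n^2$. We pay $n^\epsilon$ where that paper pays logarithms, and we use a smaller step size.

The difficulty is that there are $\exp(\widetilde O(mn))$ essentially different data sets, while matrix Chernoff bounds give failure probability no smaller than $e^{-O(S)}$. Each neuron must therefore contribute almost $n$ to the exponent. The proof has four ingredients.

- We prove a Bernstein inequality for high-frequency ridge functions, for moments of order up to $n/\mathrm{polylog}\,n$. Its only hypothesis on the data is Razborov's bound on the norms of submatrices (Appendix A).
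- We remove the low frequencies of the activation by repeated differencing. This gives an exponentially small small-ball probability for a single neuron (Appendix B).
- It follows that the activation matrix of every admissible set has few small singular values. A sparsification argument turns this into a bound on the NTK (Section 3.2).
- The lower bound is a pigeonhole argument inside a spherical code (Section 4).

### 1.4 Related research

**Sketching.** Random Fourier features are known to be restricted isometries on all separated $m$-point mixtures when there are about $m^2n$ features [GBKT17, BG23]. Each feature there is a scalar, whereas a neuron contributes a vector to the Jacobian.

**Poisoning and robustness.** Choosing data that cancel the gradient at given weights is the *gradient canceling* attack; see [LKY23]. That work studies the necessary fraction of poisoned points. The parameter count $mn$ also appears, for a different reason, in the law of robustness [BS21].

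**Methods.** Bounding moments by counting additive relations is classical [Rud60]. The use of Cauchy–Schwarz differencing for small-ball estimates follows [CTV06]. We also use the small-ball method [KM15] and Maurey's sparsification [Pis81]. Our singular value count resembles Rudelson's bound on the corank of matrices with independent entries [Rud24]. The two-stage organization, and the use of the balancedness invariant of [ACH18, DHL18] to control discrete steps, come from [Raz22].

## 2 Preliminaries and the main results

### 2.1 Notation

Fix a constant $C\ge2$ and assume $m,S\le n^C$. Put
$$B=(\ln n)^C,\qquad b=\lceil\ln n\rceil+1 .$$
Throughout, $n$ is sufficiently large. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $\ln n$. Hidden constants may depend on $C$ and on fixed exponents such as $\epsilon$, but never on the data.

For a matrix $M$, we write $M^j$ for a column, $M^J$ for a set of columns and $M_\Gamma$ for a set of rows. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is Frobenius. For a random scalar, vector or matrix $Y$, let $\|Y\|_p=(\mathbf E\|Y\|^p)^{1/p}$. The Khatri–Rao product $A*X$ is the linear map
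$$(A*X)\xi=A\,\mathrm{diag}(\xi)X^\top,$$
with the Frobenius norm on its values.

### 2.2 Useful facts

A subset of a $d$-dimensional ball of radius $R$ contains a $\delta$-net of size at most $(1+2R/\delta)^d$.

**Fact 1.** *Let $g_1,\dots,g_k$, $k\le n^C$, be independent standard Gaussian vectors in $\mathbb R^n$. With probability $1-o(1)$:*

1. *$\sqrt n/2\le\|g_i\|\le2\sqrt n$ for all $i$;*
2. *for all unit $v$ and all $\beta\ge0$, at most $O(\beta k+n\ln n)$ indices have $|\langle g_i,v\rangle|\le\beta$;*
3. *the vectors $g_i/\|g_i\|$ have pairwise inner products at most $1/2$ in absolute value, and any $n$ or fewer of them form a matrix of squared norm $O(\ln n)$.*

Items 1 and 3 follow from Gaussian concentration and a union bound. For item 2, apply the Chernoff bound for $v$ in an $n^{-C-1}$-net and dyadic $\beta\in[n^{-C},1]$.

**Fact 2 (Maurey–Pisier [Pis86]).** *If $Z$ is a Lipschitz function of a standard Gaussian vector and $p\ge2$, then $\|Z-\mathbf EZ\|_p\le O(\sqrt p)\,\|\nabla Z\|_p$.*

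**Fact 3 (Mirsky [Mir60]).** *The ordered singular values of two matrices of the same size satisfy $\sum_i(\sigma_i(M)-\sigma_i(M'))^2\le\|M-M'\|_F^2$.*

### 2.3 The model

The data are the columns of a matrix $X$ with $n$ rows. A network is $\theta=(W,z)\in\mathbb R^{S\times n}\times\mathbb R^S$. Let $\sigma(x)=\max(x,0)$ and $\sigma'(x)=\mathbf 1(x>0)$, and define
$$A=\sigma'(WX),\quad F=\sigma(WX),\quad f=F^\top z,\quad e=f-y,\quad \ell=\tfrac12\|e\|^2 .$$
With $\mathcal J=(\mathrm{diag}(z)A)*X$, the two parts of the NTK are $H=\mathcal J^\top\mathcal J$ and $G=F^\top F$. A step of gradient descent is
$$W\leftarrow W-\eta_w\mathcal Je,\qquad z\leftarrow z-\eta_zFe .$$
We use these formulas also where $\ell$ is not differentiable. A subscript $t$ denotes the value after $t$ steps.

### 2.4 Data, initialization and the main results

A matrix $X$ with at most $n^C$ unit columns is **admissible** if:

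- **(D1)** $|\langle X^j,X^k\rangle|\le1/2$ for $j\ne k$;
- **(D2)** $\|X^J\|^2\le B$ whenever $|J|\le n$;
- **(D3)** for every unit $v$, at most $Bn$ indices have $|\langle v,X^j\rangle|\le n^{-C}$.

These properties pass to subsets, and (D2) gives $\|X^J\|^2\le B(1+|J|/n)$ for every $J$. Random data are admissible by Fact 1. For large enough $C$, so are all data with the properties in [Raz22, Section 3.1.1].

A **random initialization** is either of the following.

- *Independent:* $W_0$ has independent $\mathcal N(0,1)$ entries, and $z_0\in\{\pm1\}^S$ is arbitrary.
- *Mirrored* [COB19]: $S/2$ independent Gaussian rows are each used twice, with opposite output signs. In this case $f_0=0$ on all data.

In the three theorems below, $\epsilon\in(0,1)$ is fixed.

**Theorem 2.** *Let $S\ge n^\epsilon(m+n)$. With probability $1-o(1)$, a random initialization has the following property. For every admissible $X$ with at most $m$ columns and every $\Gamma\subseteq[S]$ with $|\Gamma|\ge(1-n^{-\epsilon})S$,*
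$$\sigma_{\min}\big((A_0)_\Gamma*X\big)^2\ge n^{-\epsilon}S .$$

**Theorem 3.** *Let $S\ge n^\epsilon(m+n)$, $0<\eta_w\le n^{-6C}$ and $0\le\eta_z\le\eta_w$. With probability $1-o(1)$, a random initialization has the following property. For every admissible $X$ with at most $m$ columns and every $y$ with*
$$\|y-f_0\|\le n^{-\epsilon}S\min(1,\,n/\sqrt m),$$
*gradient descent converges to a point of zero loss, and $\|e_t\|\le(1-\eta_wn^{-\epsilon}S)^t\|e_0\|$.*

**Theorem 4.** *Let $m\ge n^\epsilon S$.*

1. *For every $W_0$ and every $z_0\in\{\pm1\}^S$, some admissible $X$ with between $m/2$ and $m$ columns has $\lambda_{\min}(H_0)\le\exp(-n^{\epsilon/4})$.*
2. *For a random initialization, with probability $1-o(1)$, there are such an $X$ and a vector $\xi$ with all $|\xi_j|=1+o(1)$ for which $H_0\xi=0$. For every $t\ne0$ and $y=f_0-t\xi$, the loss is smooth near $\theta_0$ and has a local minimum there. In the mirrored case this minimum is not global.*

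**Remark 1.** Part 1 of Theorem 1 follows from Theorems 2 and 3. For its last sentence, apply Theorem 3 with $\epsilon/3$. Labels are measured from $f_0$ because the adversary also influences $f_0$. With mirroring, the condition is simply a bound on $\|y\|$.

**Remark 2.** The term $n$ in the width is necessary. If $S\le n$, then almost surely some unit $x$ has all entries of $W_0x$ negative, and this point contributes a zero row to $H_0$.

**Remark 3.** In [Raz22], the bound on the NTK survives the deletion of about $n^2S/(n^2+m)$ neurons, and it is suggested that the term $m$ can be removed. Theorem 2 does so up to factors $n^\epsilon$, uniformly in the data.

## 3 Proof of Theorems 2 and 3

### 3.1 Quasirandom properties

Write $w^0_\nu$ for the rows of $W_0$. For each fixed $\gamma\in(0,1)$, the following hold with probability $1-o(1)$. They are properties of $W_0$ alone.

**(I1) Rows are long.** $\sqrt n/2\le\|w^0_\nu\|\le2\sqrt n$ for all $\nu$.

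**(I2) Slabs contain few rows.** For all unit $x$ and $\beta\ge0$, at most $O(\beta S+n\ln n)$ neurons have $|\langle w_\nu^0,x\rangle|\le\beta$.

**(I3) Few singular values are small.** For every admissible $X$ with $N\le n^{-\gamma}S$ columns and every $\Gamma$ with $|\Gamma|\ge(1-n^{-\gamma})S$, the matrix $(A_0)_\Gamma^\top(A_0)_\Gamma$ has at most $n^{1+\gamma}N/S$ eigenvalues below $n^{-\gamma}S$.

The first two come from Fact 1. The third is proved in Appendices A–C. In the rest of this section, $W_0$ is any matrix with these properties.

### 3.2 Deterministic part: the kernel

We prove Theorem 2, using (I3) with $\gamma=\epsilon/4$. Write $A=(A_0)_\Gamma$, fix a unit vector $\xi$, and let $M=X\,\mathrm{diag}(\xi)$. We must bound $\|AM^\top\|_F$ from below.

Since $\|M\|_F=1$ and $\sum_{i\le n}1/i\le b$, some $r\le n$ has $\sigma_r(M)^2\ge1/(rb)$. Let $P$ project onto the top $r$ left singular vectors of $M$. Put $a_j=\|PM^j\|$ and $\Lambda=\sum_ja_j$. By Cauchy–Schwarz,
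$$\Lambda^2\le\|PX\|_F^2\le rB(m+n)/n .$$

We now replace $PM$ by a matrix with few non-zero columns. Let $\kappa=n^{-2\gamma}$ and $q_j=\min(1,\Lambda a_j/\kappa)$. Independently for each $j$, let the $j$th column of $M'$ be $PM^j/q_j$ with probability $q_j$, and zero otherwise. Let $J$ be the set of retained columns. Since $\sum_{a_j>0}a_j^2(1/q_j-1)\le\kappa$, we have
$$\mathbf E|J|\le\Lambda^2/\kappa,\qquad \mathbf E\|M'-PM\|_F^2\le\kappa,\qquad \mathbf E\|A(M'-PM)^\top\|_F^2\le\kappa S .$$
Fix an outcome in which each quantity is at most four times its bound.

By Fact 3, all but $16\kappa rb\le r/4$ of the top $r$ singular values of $M'$ have square at least $1/(4rb)$. Hence, on $\mathbb R^J$,
$$(M'^J)^\top M'^J\succeq\frac{\Pi_1}{4rb}$$
for a projection $\Pi_1$ of rank at least $3r/4$.

Next, $n^{1+\gamma}|J|/S\le4Brn^{-\gamma}\le r/4$. In particular $|J|\le n^{-\gamma}S$, so (I3) applies to $X^J$. It gives
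$$(A^J)^\top A^J\succeq n^{-\gamma}S(I-\Pi_2)$$
for a projection $\Pi_2$ of rank at most $r/4$. Since $\mathrm{tr}(\Pi_1(I-\Pi_2))\ge r/2$, we get $\|AM'^\top\|_F^2\ge n^{-\gamma}S/(8b)$. Therefore
$$\|AM^\top\|_F\ge\|A(PM)^\top\|_F\ge\sqrt{\frac{n^{-\gamma}S}{8b}}-2\sqrt{\kappa S}\ge\sqrt{n^{-\epsilon}S}.\qquad\square$$

### 3.3 Deterministic part: the trajectory

We prove Theorem 3. Let $\alpha=\epsilon/4$, and assume (I1), (I2) and the conclusion of Theorem 2 with $\alpha$ in place of $\epsilon$. Set
$$\mu=\min(1,n/\sqrt m),\quad\rho=n^{-2\alpha}\mu,\quad R=n^{-\alpha}\rho\sqrt S,\quad\lambda=n^{-\alpha}S/16 .$$
Call a neuron *displaced* if $(w_\nu,z_\nu)$ is farther than $\rho$ from its initial value. If $\|\theta-\theta_0\|\le R$, at most $n^{-2\alpha}S$ neurons are displaced.

**Claim 1.** *If $\|\theta-\theta_0\|\le R$, then $\lambda_{\min}(H)\ge\lambda$.*

*Proof.* Let $\beta=\rho\sqrt{B/n}$, $\pi=\beta+n/S$ and $Z_\nu=\{j:|\langle w^0_\nu,X^j\rangle|\le\beta\}$. By (I2), each $j$ lies in $\widetilde O(\pi S)$ of the sets $Z_\nu$. Let $\Gamma$ consist of the neurons that are not displaced and have $|Z_\nu|\le n^{2\alpha}\pi m$. It omits $\widetilde O(n^{-2\alpha}S)$ neurons, so $\sigma_{\min}((A_0)_\Gamma*X)\ge4\sqrt\lambda$.

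For $\nu\in\Gamma$, let $E_\nu=\{j:A_{\nu j}\ne(A_0)_{\nu j}\}$. Every $j\in E_\nu$ satisfies
$$|\langle w^0_\nu,X^j\rangle|\le|\langle w_\nu-w_\nu^0,X^j\rangle|\le\rho .$$
By (I2), each $j$ therefore lies in $\widetilde O(\rho S+n)$ of the sets $E_\nu$. Also $|E_\nu\setminus Z_\nu|<n$, by (D2) and $n\beta^2=B\rho^2$.

For a unit vector $\xi$, split each $E_\nu$ into its parts outside and inside $Z_\nu$. This gives
$$\begin{aligned}\|((A-A_0)_\Gamma*X)\xi\|^2&\le2B\sum_{\nu\in\Gamma}\Big(\|\xi_{E_\nu}\|^2+(1+n^{2\alpha}\pi m/n)\|\xi_{Z_\nu}\|^2\Big)\\&\le\widetilde O(S)\,\big(\rho+\pi+n^{2\alpha}\pi^2m/n\big).\end{aligned}$$
Here $\pi^2m/n\le2B\rho^2m/n^2+2nm/S^2\le\widetilde O(n^{-4\alpha})$. The whole expression is thus $\widetilde O(n^{-2\alpha}S)=o(\lambda)$. Hence $\sigma_{\min}(A_\Gamma*X)\ge2\sqrt\lambda$, and the claim follows because $|z_\nu|\ge1/2$ on $\Gamma$. $\square$

**Claim 2.** *Suppose that $\|\theta-\theta_0\|\le R$, $\|e\|\le\|e_0\|$ and $\|w_\nu\|\ge1$ for all $\nu$. Let $\theta'=\theta+d$ be the next iterate and $e'$ its error. Then $\|d\|\le n^{-3C}$ and*
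$$\|e\|-\|e'\|\ge\max\Big(\tfrac12\eta_w\lambda\|e\|,\ \tfrac12\sqrt\lambda\,\|d\|\Big).\tag{1}$$

*Proof.* We may assume $e\ne0$. The full Jacobian has norm at most $(\|z\|+\|W\|_F)\|X\|\le n^{2C}$, and $\|e\|\le n^C$. This gives the bound on $d$. Put $Q=\eta_w\|\mathcal Je\|^2+\eta_z\|Fe\|^2$. By Claim 1 and $\eta_z\le\eta_w$,
$$Q\ge\eta_w\lambda\|e\|^2,\qquad\|d\|^2\le\eta_wQ.\tag{2}$$

Let $\hat A$ be the average of the activation matrix over the segment from $W$ to $W'$. Writing $d=(d_w,d_z)$, we have the identity
$$f'-f=\mathcal J^\top d_w+F^\top d_z+\mathcal K^\top d_w,\qquad\mathcal K=\big(\mathrm{diag}(d_z)\hat A+\mathrm{diag}(z)(\hat A-A)\big)*X .$$
The first summand of $\mathcal K$ has norm at most $\|d_z\|\|X\|\le1$.

For the second, $\hat A_{\nu j}\ne A_{\nu j}$ forces $|\langle w_\nu,X^j\rangle|\le n^{-C}$. By (D3), this happens at most $Bn$ times in each row. It also forces $\nu$ to be displaced or to satisfy $|\langle w^0_\nu,X^j\rangle|\le\rho+n^{-C}$. By (I2), it thus happens $\widetilde O(n^{-2\alpha}S)$ times in each column. So the squared norm of the second summand is at most
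$$B(1+B)\max_j\sum_{\nu:\ \hat A_{\nu j}\ne A_{\nu j}}z_\nu^2\le\widetilde O(n^{-2\alpha}S+R^2)=o(\lambda).$$

Now (2) gives $|\langle e,\mathcal K^\top d_w\rangle|=o(Q)$ and $\|f'-f\|^2\le O(n^{4C}\eta_wQ)=o(Q)$. The loss therefore changes by $-Q+o(Q)$, so $\|e\|^2-\|e'\|^2\ge Q$. Hence $\|e\|-\|e'\|\ge Q/(2\|e\|)$, and (1) follows from (2). $\square$

It remains to check the hypotheses of Claim 2 by induction. Suppose they hold at all times before $t$. Then $\|e_t\|\le\|e_0\|$, and summing (1) gives
$$\sum_{s<t}\|\theta_{s+1}-\theta_s\|\le\frac{2\|e_0\|}{\sqrt\lambda}\le R,\qquad\sum_{s<t}\eta_w\|e_s\|\le\frac{2\|e_0\|}\lambda\le32n^{-3\alpha}\mu.\tag{3}$$

Only the lower bound on the rows is left. Fix a neuron $(w,z)$ and let $v=\sum_je_jA_{\nu j}X^j$. Its update is $w'=w-\eta_wzv$ and $z'=z-\eta_z\langle w,v\rangle$. So the quantity $z^2-(\eta_z/\eta_w)\|w\|^2$ increases by at most $(z'-z)^2$ in one step. By (3), the total increase is at most $n^{-3C}R\le1$. Consequently $z^2\le2$ whenever $\|w\|\le\|w^0\|$.

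Consider the last time up to $t$ at which $\|w\|\ge\|w^0\|$. From then until time $t$, the vector $w$ travels at most
$$1+\sqrt2\,\|X\|\sum_{s<t}\eta_w\|e_s\|\le1+\widetilde O\big(n^{-3\alpha}\mu\sqrt{1+m/n}\big)=o(\sqrt n).$$
By (I1), $\|w\|\ge1$ at time $t$, which completes the induction. Inequality (1) gives the stated rate, and (3) shows that the iterates converge. $\square$

## 4 Proof of Theorem 4

We find two nearly disjoint samples, each typical by itself, with almost the same sum of gradients.

**Lemma 5.** *Let $\phi$ map the unit sphere of $\mathbb R^n$ to $[-n,n]^q$, and let $1\le k\le n^C$ satisfy $kn\ge n^\epsilon q/3$. Let $\mathcal G$ be a property of $k$-element sets that holds for $k$ independent uniform points with probability at least $3/4$. Then there are sets $Y,Y'$ with property $\mathcal G$ such that:*

- *$|Y\cap Y'|\le n^{-\epsilon/2}k$;*
- *distinct points of $Y\cup Y'$ have inner product at most $1/3$ in absolute value;*
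- *$\big\|\sum_{x\in Y}\phi(x)-\sum_{x\in Y'}\phi(x)\big\|\le\exp(-n^{\epsilon/4})$.*

*Proof.* Draw $K=\lceil e^{n/100}\rceil$ uniform points. A given pair violates the inner product bound with probability at most $2e^{-n/18}$, so with probability $1-o(1)$ no pair does. With probability at least $1/2$, at least half of the $k$-subsets have $\mathcal G$. Fix points with both properties.

Partition $[-kn,kn]^q$ into at most $\exp(2qn^{\epsilon/4})$ cells of diameter at most $\exp(-n^{\epsilon/4})$. For some cell, the subsets that have $\mathcal G$ and whose sum lies in that cell form at least a $\frac12\exp(-6kn^{1-3\epsilon/4})$ fraction of all $k$-subsets. Let $Y$ be one of them. The fraction of $k$-subsets that meet $Y$ in at least $l=\lceil n^{-\epsilon/2}k\rceil$ points is at most
$$(k^2/K)^l\le\exp(-kn^{1-\epsilon/2}/200).$$
This is smaller, so the same cell supplies $Y'$. $\square$

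**Part 1.** Apply the lemma with $k=\lfloor m/2\rfloor$, $q=nS$ and $\phi(x)=\sigma'(W_0x)x^\top$. Let $\mathcal G$ consist of two conditions:

- any $n$ or fewer points form a matrix of squared norm $O(\ln n)$;
- for every unit $v$, at most $O(n\ln n)$ points have $|\langle v,x\rangle|\le2n^{-C}$.

Both hold with probability $1-o(1)$ by Fact 1.

Let $X$ list the symmetric difference of $Y$ and $Y'$. Let $\xi_j=1$ on points of $Y$ and $\xi_j=-1$ on points of $Y'$. Then $X$ has between $m/2$ and $m$ columns. It is admissible, and stays so if its columns move along the sphere by at most $n^{-4C}$. The common points cancel, so
$$E=A_0\,\mathrm{diag}(\xi)X^\top\quad\text{satisfies}\quad\|E\|_F\le\exp(-n^{\epsilon/4}).$$
Since $\xi^\top H_0\xi=\|E\|_F^2$, part 1 follows.

**Part 2.** In the mirrored case, keep one copy of each row during the construction. By Fact 1, with probability $1-o(1)$ the normalized rows of $W_0$ form an admissible set. Lemma 12 in Appendix C then lets us add two conditions to $\mathcal G$:

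- every point is at distance at least $n^{-3C}$ from each hyperplane $(w_\nu^0)^\perp$;
- the activation matrix satisfies $AA^\top\succeq I$ after any $n^{-\epsilon/2}k$ or fewer points are deleted.

For the resulting $X$ we have $A_0A_0^\top\succeq I$. Put
$$\widetilde X=X-E^\top(A_0A_0^\top)^{-1}A_0\,\mathrm{diag}(\xi).$$
Then $A_0\,\mathrm{diag}(\xi)\widetilde X^\top=0$ and $\|\widetilde X-X\|_F\le\|E\|_F$. This perturbation is too small to reach any of the hyperplanes, so the activations do not change. Normalize the columns of $\widetilde X$ and absorb their norms into $\xi$. Calling the result $X$ again, we have admissible data with no zero entry in $W_0X$ and
$$\sum_j\xi_j(A_0)_{\nu j}X^j=0\qquad\text{for every }\nu.$$
In particular $H_0\xi=0$.

Every $\theta$ near $\theta_0$ has activation matrix $A_0$. For such $\theta$,
$$\langle\xi,f(\theta)\rangle=\sum_\nu z_\nu\Big\langle w_\nu,\sum_j\xi_j(A_0)_{\nu j}X^j\Big\rangle=0 .$$
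With $y=f_0-t\xi$, this gives
$$\ell(\theta)=\tfrac12t^2\|\xi\|^2+\tfrac12\|f(\theta)-f_0\|^2\ge\ell(\theta_0).$$

Finally, suppose that $f_0=0$. The function $w\mapsto\sum_j\xi_j\sigma(\langle w,X^j\rangle)$ has a kink along each of the distinct hyperplanes $(X^j)^\perp$, so it is non-zero at some $w$. Give a neuron with these weights a small output weight of the appropriate sign, and set all other output weights to zero. This network has smaller loss than $\theta_0$. $\square$

**Remark 4.** The two layers behave differently. Lemma 5 with $\phi(x)=\sigma(W_0x)$ and $q=S$ shows that, under (I1), some admissible set of at most $m$ points has $\lambda_{\min}(G_0)\le\exp(-n^{\epsilon/4})$ as soon as $m\ge2+n^{\epsilon-1}S$. A universal bound on $G_0$ therefore needs width almost $mn$, although nearly linear width suffices for independent data [Raz22].

## 5 Conclusion

Up to factors $n^\epsilon$, separate quasirandomness of the data and of the initialization guarantees a non-singular NTK exactly when $S\gg m+n$. Several questions remain.

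The loss $n^\epsilon$ originates in the differencing step, and we do not know whether it can be made polylogarithmic. For errors of size $\sqrt{mS}$ and $m\gg n^2$, our convergence theorem needs width $m^2/n^2$, which the lower bound does not match.

The data of Theorem 4 are separated, but we have not made all their inner products $\widetilde O(n^{-1/2})$, as they are for random points. The threshold could be lower under that stronger assumption.

Finally, both constructions are existential. It would be interesting to have an explicit universal initialization, or an efficient adversary below the threshold.

## References

- [ACH18] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- [BG23] A. Belhadji, R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. arXiv:2312.05573.
- [BS21] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
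- [COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- [CTV06] K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Math. J. 135, 2006.
- [DHL18] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- [DZPS19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- [GBKT17] R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Compressive statistical learning with random feature moments. arXiv:1706.07180.
- [KM15] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.
- [KMM24] K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.
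- [LKY23] Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. ICML, 2023.
- [Mir60] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. Quart. J. Math. 11, 1960.
- [MZ22] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. Ann. Statist. 50, 2022.
- [OS20] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory 1, 2020.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- [Raz22] A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323.
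- [Rud24] M. Rudelson. A large deviation inequality for the rank of a random matrix. Ann. Probab. 52, 2024.
- [Rud60] W. Rudin. Trigonometric series with gaps. J. Math. Mech. 9, 1960.
- [YL26] Y. Yang, P. Li. Gradient descent with projection finds over-parameterized neural networks for learning low-degree polynomials with nearly minimax optimal rate. arXiv:2603.21062.

## Appendix A. A Bernstein inequality at high frequencies

In Appendices A and B, $X$ is a fixed admissible matrix with $m$ columns, and $w\sim\mathcal N(0,I_n)$. Put
$$\delta=\frac1{Bb^4},\qquad T_0=Bb^3,$$
and let $p_0$ be the largest even integer not exceeding $n/(B^2b^3)$.

**Lemma 6.** *Let $P$ be an orthogonal projection of rank $d$, and suppose that $Bd<an$. Then at most $Bd/a$ indices have $\|PX^j\|^2\ge a$.*

*Proof.* A set $J$ of at most $n$ such indices satisfies $a|J|\le\|PX^J\|_F^2\le Bd$. In particular, $|J|=n$ is impossible. $\square$

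Call a sequence $(j_1,\dots,j_p)$ **resonant** if $\|\sum_ic_iX^{j_i}\|^2\le\delta p$ for some real numbers with $1\le|c_i|\le4$. Sequences made of equal pairs are resonant. The next lemma says that there are not many others.

**Lemma 7.** *If $p\le p_0$ and $|J|=N\ge p$, then $J^p$ contains at most $\big(\widetilde O(\sqrt{Np})\big)^p$ resonant sequences.*

*Proof.* We encode a resonant sequence so that about half of its entries come from short lists. Write $x_i=X^{j_i}$ and $v=\sum_ic_ix_i$. Let $I$ be the set of positions whose index occurs only once, and let $k=|I|$.

Put all positions outside $I$ in group $0$. Assign each $i\in I$ to an independent uniform group $g(i)\in\{1,\dots,b\}$. Let $v_h$ be the part of the sum $v$ that comes from group $h$. By (D2), each of $v_1,\dots,v_b$, and also their sum, has norm at most $4\sqrt{Bp}$. Hence $\|v_0\|\le5\sqrt{Bp}$.

Again by (D2), $\sum_{i\in I}\langle x_i,v\rangle^2\le B\delta p$. So all but $4p/b^4$ positions $i\in I$ have $|\langle x_i,v\rangle|\le1/2$, and therefore
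$$\Big|\Big\langle x_i,\sum_{i'\ne i}c_{i'}x_{i'}\Big\rangle\Big|\ge\frac12 .$$
For such an $i$, some group contributes at least $1/(4b)$ to this inner product in absolute value. Call every such group a *witness* for $i$. Call $i$ *cheap* if it has a witness $h<g(i)$.

Whether group $0$ is a witness does not depend on the assignment, and if it is, then $i$ is cheap. Otherwise the witnesses form a non-empty subset of $\{1,\dots,b\}$. This subset is independent of $g(i)$, and its distribution is invariant under permutations of the groups. A random witness is then uniform, so $i$ is cheap with probability at least $(1-1/b)/2$. Fix an assignment with at least $k/2-O(p/b)$ cheap positions.

For every subspace $U$, fix in advance a $\sqrt{\delta p}$-net of its ball of radius $5\sqrt{Bp}$, of size $\widetilde O(1)^{\dim U}$. Let $\tilde v_h$ approximate $v_h$ in the net of the span of group $h$. For each $h$, (D2) shows that at most $64p/b^2$ positions $i\in I$ have $|\langle x_i,v_h-\tilde v_h\rangle|>1/(8b)$. Remove these positions from the cheap ones. There remain $k'\ge k/2-O(p/b)$ cheap positions, and each satisfies
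$$|\langle x_i,\tilde v_h\rangle|\ge\frac1{8b}\quad\text{for some }h<g(i).$$
By Lemma 6 with $d=1$, a given $\tilde v_h$ allows at most $1600B^2b^2p$ values of $j_i$.

Now describe the sequence as follows.

1. Give the groups, the cheap positions, and the positions of first occurrences. There are $\widetilde O(1)^p$ choices.
2. Give the indices in group $0$. At most $(p-k)/2$ are first occurrences, and every other one has at most $p$ choices. So there are at most $(Np)^{(p-k)/2}$ choices.
3. Give $\tilde v_0$, the indices in group $1$, then $\tilde v_1$, and so on. The spans have total dimension at most $p$, so the net points cost $\widetilde O(1)^p$. The indices cost
$$N^{k-k'}\,\widetilde O(p)^{k'}\le\widetilde O(1)^p\,(Np)^{k/2}N^{O(p/b)} .$$

Since $N^{1/b}=O(1)$, multiplying these counts proves the lemma. $\square$

Let $\psi$ be a fixed real Schwartz function of the form
$$\psi(x)=\int_{1\le|t|\le4}e^{itx}\,\hat\psi(t)\,dt.\tag{4}$$
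For a vector $a$, let $\|a\|_{(p)}$ be the sum of its $p$ largest entries in absolute value.

**Lemma 8.** *For $T\ge T_0$, even $p\le p_0$ and $a\in\mathbb R^m$,*
$$\big\|\langle a,\psi(TX^\top w)\rangle\big\|_p\le\widetilde O\big(\sqrt{p/T}\,\|a\|+\|a\|_{(p)}\big).$$

*Proof.* First suppose that $a$ has $N$ non-zero entries, all at most $1$ in absolute value. We claim the bound $\widetilde O(\sqrt{Np/T}+p)$. It is trivial if $N<p$. Otherwise, bound the $p$th moment by the sum, over sequences in the support, of
$$\Big|\mathbf E\prod_{i\le p}\psi(T\langle w,X^{j_i}\rangle)\Big|.\tag{5}$$
By (4), a non-resonant sequence contributes at most $O(1)^pe^{-T^2\delta p/2}\le O(1/N)^p$. Together these contribute $O(1)^p$.

Call a position *fresh* if its vector has squared distance at least $1/2$ from the span of the preceding ones. At a fresh position, $\langle w,X^{j_i}\rangle$ has conditional density at most $1$ given the preceding inner products. So a sequence with $d$ fresh positions has (5) at most $O(1)^pT^{-d}$. By Lemma 6, there are at most $2^pN^d(2Bp)^{p-d}$ such sequences.

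The sequences with $d\le p/2$ thus contribute at most $\widetilde O(p+\sqrt{Np/T})^p$. By Lemma 7, the resonant sequences with $d>p/2$ contribute at most $\widetilde O(\sqrt{Np/T})^p$. This proves the claim.

For general $a$, sort the entries by absolute value. The first $p$ contribute $O(\|a\|_{(p)})$. For $N=p,2p,4p,\dots$, the entries with ranks in $(N,2N]$ are at most $\min(\|a\|/\sqrt N,\ \|a\|_{(p)}/p)$. Apply the claim to each of these $O(\ln n)$ blocks. $\square$

**Corollary 9.** *Let $M$ be an $r\times m$ matrix with orthonormal rows, $r\le n$. For $T\ge T_0$ and even $p\le p_0$,*
$$\big\|M\psi(TX^\top w)\big\|_p\le\widetilde O\big(\sqrt{r/T}+\sqrt p\big),\tag{6}$$
$$\big\|M\,\mathrm{diag}(\psi(TX^\top w))\,X^\top\big\|_p\le\widetilde O(1).\tag{7}$$

*Proof.* Let $Y=M\psi(TX^\top w)$, and let $g\sim\mathcal N(0,I_r)$ be independent of $w$. Then $\|\langle g,Y\rangle\|_p\ge\Omega(\sqrt p)\|Y\|_p$. Apply Lemma 8 conditionally on $g$, with $a=M^\top g$. We have $\|a\|_p=O(\sqrt r+\sqrt p)$. Also, $\|a\|_{(p)}$ is a maximum of at most $(2m)^p$ centered Gaussians of variance at most $p$, so its $L^p$ norm is $\widetilde O(p)$. This proves (6).

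For (7), it suffices to take $p=p_0$. Testing the matrix on unit vectors $u,v$ gives the linear form with coefficients $a_j=(M^\top u)_j(X^\top v)_j$. At most $2n$ indices have $|(M^\top u)_j|>n^{-1/2}$ or $|(X^\top v)_j|>\sqrt{B/n}$. Over these indices, $\sum|a_j|\le\sqrt{2B}$ by Cauchy–Schwarz and (D2). The remaining coefficients have Euclidean norm at most $\sqrt{B/n}$, and each is at most $\sqrt B/n$. By Lemma 8, the form has $L^{p_0}$ norm $\widetilde O(1)$.

Now cut the matrix into $\widetilde O(1)$ blocks of size at most $p_0\times p_0$. Using $1/4$-nets, the norm of a block is at most twice the maximum of $9^{2p_0}$ such forms. Taking this maximum costs a factor of at most $81$ in $L^{p_0}$. $\square$

## Appendix B. The small-ball estimate for one neuron

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\Phi$ by $\Phi(-\infty)=0$ and $\Phi'(x)=\frac1{2\pi}\int e^{itx}\chi(t)\,dt$. Put $s_T(x)=\Phi(Tx)$. Then
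$$|s_T(x)-\sigma'(x)|\le O\Big(\frac1{1+T|x|}\Big).\tag{8}$$
Moreover, $s_{2T}(x)-s_T(x)=\psi(Tx)$ for $\psi(x)=\Phi(2x)-\Phi(x)$. Both $\psi$ and $\psi'$ have the form (4).

Let $T_2$ be the least number of the form $2^iT_0$ that is at least $n^{4C}$. We use $\bar s=s_{T_2}$ as a Lipschitz substitute for $\sigma'$.

**Lemma 10.** *Fix $\epsilon\in(0,1)$. If $M$ has $r$ orthonormal rows, $1\le r\le n$, then*
$$\mathbf P\big[\|M\bar s(X^\top w)\|^2\le rn^{-\epsilon}\big]\le\exp(-rn^{-\epsilon}).$$

*Proof.* Let $\mathcal E\subseteq\mathbb R^n$ be the set of $w$ in question. Put $\alpha=\epsilon/10$, $\tau=n^{-\alpha}$ and $D=\lceil4C/\alpha\rceil$. Note that $D$ is a constant. Let $T_1$ be the least number of the form $2^iT_0$ that is at least $n^{2\alpha}$.

Take independent standard Gaussian vectors $u$ and $u_{i,0},u_{i,1}$ for $i\le D$. For $\omega\in\{0,1\}^D$ and a function $h$, define
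$$w_\omega=\sqrt{1-D\tau^2}\,u+\tau\sum_{i\le D}u_{i,\omega_i},\qquad\Delta h=\sum_\omega(-1)^{|\omega|}h(X^\top w_\omega)\in\mathbb R^m .$$
Each $w_\omega$ is standard Gaussian. Applying Cauchy–Schwarz once for each $i$, conditionally on $u$, and then Jensen's inequality gives
$$\mathbf P[w\in\mathcal E]^{2^D}\le\mathbf P[\text{all }w_\omega\in\mathcal E]\le\mathbf P\big[\|M\Delta\bar s\|\le2^D\sqrt{rn^{-\epsilon}}\,\big].\tag{9}$$

**Low frequencies.** Call $j$ *exceptional* if $|\langle u_{i,0}-u_{i,1},X^j\rangle|>n^{\alpha/2}$ for some $i$. The $D$th derivative of $s_{T_0}$ is $\widetilde O(1)$. So every other $j$ satisfies
$$|(\Delta s_{T_0})_j|\le\widetilde O\big((\tau n^{\alpha/2})^D\big)\le\widetilde O(n^{-2C}).$$

Suppose that one $i$ makes $k\le n$ indices exceptional. Then $u_{i,0}-u_{i,1}$ has inner product at least $kn^{\alpha/2}$ with a signed sum of $k$ columns. By (D2), this has probability at most $(2m)^ke^{-kn^\alpha/(4B)}\le\exp(-kn^{\alpha/2})$. Hence, for $1\le k\le n$,
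$$\|\Delta s_{T_0}\|\le O\big(\sqrt{k-1}+1/n\big)\quad\text{except with probability }D\exp(-kn^{\alpha/2}).\tag{10}$$
Taking $k=1$ and using the trivial bound $O(\sqrt m)$ otherwise, we get $\|\Delta s_{T_0}\|_4=O(1/n)$.

**The second moment.** Let $h=s_T-s_{T_0}$, where $T$ is $T_1$ or $T_2$. We claim that
$$\mathbf E\big[(\Delta h)(\Delta h)^\top\big]\succeq\Omega(\tau)\,I.\tag{11}$$

For $j\ne k$, the Gaussians $\langle w_\omega,X^j\rangle$ and $\langle w_{\omega'},X^k\rangle$ have correlation at most $1/2$ in absolute value, by (D1). All frequencies of $h$ are at least $T_0$ in absolute value. By (4), the off-diagonal entries in (11) are therefore $\widetilde O(e^{-T_0^2/2})=o(\tau/m)$.

For the diagonal, (8) and (10) give $\|(\Delta h)_j-(\Delta\sigma')_j\|_2=O(\tau)$. It thus suffices to show that $(\Delta\sigma')_j=\pm1$ with probability $\Omega(\tau)$. With constant probability, $\langle u_{i,0},X^j\rangle\in[1,2]$ and $\langle u_{i,1},X^j\rangle\in[-1,0]$ for all $i$. In that case the largest of the numbers $\langle w_\omega,X^j\rangle$ exceeds all the others by at least $\tau$. Exactly one of them is then positive whenever $\langle u,X^j\rangle$ lies in a certain subinterval of $[-1,1]$ of length $\tau$. This proves (11).

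**Case 1: $r<n^{7\alpha}$.** Let $a$ be the first row of $M$ and $Y=\langle a,\Delta\bar s\rangle$. By (10) and (11), $\|Y\|_2^2\ge\Omega(\tau)$. By (10) and Lemma 8, applied to the $O(\ln n)$ frequency bands of $\bar s-s_{T_0}$, we have $\|Y\|_4\le\widetilde O(1)$.

The Paley–Zygmund inequality gives $Y^2\ge\Omega(\tau)$ with probability $\widetilde\Omega(\tau^2)$. Since $rn^{-\epsilon}<\tau^3$, some $w_\omega$ then lies outside $\mathcal E$. Hence
$$\mathbf P[w\notin\mathcal E]\ge\widetilde\Omega(\tau^2)\ge rn^{-\epsilon},$$
which suffices.

**Case 2: $r\ge n^{7\alpha}$.** Let $p=2\lceil rn^{-6\alpha}\rceil$, so that $n^\alpha\le p\le p_0$. Write
$$\bar s=s_{T_0}+h+(\bar s-s_{T_1}),\qquad h=s_{T_1}-s_{T_0},$$
and put $Z=\|M\Delta h\|$. As a function of the underlying Gaussian vectors, $Z$ satisfies
$$\|\nabla Z\|\le\sum_\omega\big\|M\,\mathrm{diag}(h'(X^\top w_\omega))X^\top\big\| .$$
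Applying (7) to $\psi'$ in each band gives $\|\nabla Z\|_p\le\widetilde O(T_1)$. By Fact 2,
$$\|Z-\mathbf EZ\|_p\le\widetilde O(\sqrt p\,T_1)=\widetilde O(\tau\sqrt r).$$
Since $\mathbf EZ^2\ge\Omega(\tau r)$ by (11), it follows that $\mathbf EZ\ge\Omega(\sqrt{\tau r})$.

The other two parts are smaller. By (6), $\|M\Delta(\bar s-s_{T_1})\|_p\le\widetilde O(\tau\sqrt r)$. By (10), $\|M\Delta s_{T_0}\|\le O(\sqrt p)$ except with probability $De^{-p}$.

Markov's inequality for $p$th moments now shows that $\|M\Delta\bar s\|\ge\Omega(\sqrt{\tau r})$ except with probability $O(e^{-p})$. By (9),
$$\mathbf P[w\in\mathcal E]\le e^{-\Omega(p)}\le\exp(-rn^{-\epsilon}).\qquad\square$$

**Corollary 11.** *In the setting of Lemma 10, let $w_1,\dots,w_k$ be independent standard Gaussian vectors. Except with probability $\exp(-krn^{-\epsilon}/3)$, more than $n^{-2\epsilon}k$ of them satisfy $\|M\bar s(X^\top w_i)\|^2>rn^{-\epsilon}$.*

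*Proof.* With $\kappa=n^{-2\epsilon}$, the failure probability is at most $(e/\kappa)^{\kappa k}\exp(-krn^{-\epsilon}/2)$. $\square$

## Appendix C. Activation matrices at initialization

**Proof of (I3).** Put $\zeta=\gamma/4$. Fix $N\le n^{-\gamma}S$ and let $r=\lceil n^{1+\gamma}N/S\rceil$, so that $r\le n$. We must show that fewer than $r$ eigenvalues lie below $n^{-\gamma}S$, and we may assume $r\le N$.

Consider the pairs $(X,M)$ in which $X$ is admissible with $N$ columns and $M$ is an $r\times N$ matrix with orthonormal rows. This set contains an $n^{-7C}$-net of size $\exp(O(Nn\ln n))$. Apply Corollary 11, with exponent $\zeta$, to each pair in the net and to the independent rows of $W_0$. There are at least $S/2$ such rows, so each application fails with probability at most
$$\exp(-Srn^{-\zeta}/6)\le\exp(-Nn^{1+3\zeta}/6).$$
We can therefore take a union bound over the net and over $N$.

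Under (I1), the quantity $\|M\bar s(X^\top w^0_\nu)\|$ is $O(n^{5C})$-Lipschitz in $(X,M)$. So for every pair $(X,M)$, its square is at least $rn^{-\zeta}/2$ for more than $n^{-2\zeta}S$ neurons. At least half of these neurons lie in $\Gamma$. With $\bar A=\bar s(W_0X)$, we obtain
$$\|\bar A_\Gamma M^\top\|_F^2\ge Srn^{-3\zeta}/4 .$$
By (8) and (I2) with $\beta=n^{-C}$,
$$\|A_0-\bar A\|_F^2\le O(Nn\ln n)\le O(Srn^{-4\zeta}\ln n).$$
Hence $\|(A_0)_\Gamma M^\top\|_F^2\ge rn^{-\gamma}S$ for every $M$. If $r$ eigenvalues were below $n^{-\gamma}S$, taking their eigenvectors as the rows of $M$ would contradict this. $\square$

The last lemma, used in Section 4, exchanges the roles of neurons and data.

**Lemma 12.** *Let $V$ be admissible with $S'$ columns, and let $n^\epsilon S'/3\le k\le n^C$. Let $Y$ have $k$ independent uniform unit columns, and put $A=\sigma'(V^\top Y)$. With probability $1-o(1)$, all entries of $V^\top Y$ are at least $n^{-3C}$ in absolute value, and $A^J(A^J)^\top\succeq I$ whenever $|J|\ge(1-n^{-\epsilon/2})k$.*

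*Proof.* Write $Y^j=g_j/\|g_j\|$ with standard Gaussian $g_j$. With probability $1-o(1)$, all $\|g_j\|\le2\sqrt n$ and all $|\langle V^\nu,g_j\rangle|\ge n^{-2C-1/2}$. This gives the first assertion. By (8), it also shows that the matrix $\bar A$ with columns $\bar s(V^\top g_j)$ satisfies $\|A-\bar A\|_F=o(1)$.

Apply Corollary 11 to the data $V$, with $r=1$ and exponent $\zeta=\epsilon/5$, for every $M=a^\top$ in an $n^{-7C}$-net of the unit sphere of $\mathbb R^{S'}$. The net has size $\exp(O(S'\ln n))$ and each failure probability is at most $\exp(-kn^{-\zeta}/3)$, so the union bound applies.

For every unit $a$, more than $n^{-2\zeta}k$ columns then have $\langle a,\bar A^j\rangle^2\ge n^{-\zeta}/2$. At least half of them lie in $J$. Thus $\|(\bar A^J)^\top a\|^2\ge n^{-3\zeta}k/4\ge4$, and so $\|(A^J)^\top a\|\ge1$. $\square$
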